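# Pattern retrieval for exponentially long times in open Dicke models at small extensive load and weak transverse field

Claude

*Autonomous unpublished manuscript*

**Abstract.** An associative memory should hold a number of patterns proportional to its size, correct errors, and retain what it has retrieved. Mean-field theorems for open multimode Dicke models concern finitely many patterns and finite times, and leave these properties undecided. We consider $N$ spins coupled to $\alpha N$ degenerate lossy modes. The load $\alpha$ is small, the transverse field $\Omega$ is small depending on $\alpha$, and both stay fixed as $N\to\infty$. For the full quantum dynamics started from a noisy pattern, we prove that the overlap follows an explicit kinetic equation for a time exponential in $N$, up to an error that vanishes with $\alpha$. Above an explicit critical coupling the pattern is retrieved and kept. Below it, the overlap is lost in a time independent of $N$. The critical coupling and the retrieved overlap both differ from their mean-field values.

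---

Atoms in a multimode cavity interact through the light they scatter, and the resulting couplings have the form of those in a Hopfield network [1]. This has motivated proposals for quantum-optical associative memories [2–4] and a recent experiment [5]. The classical network stores a number of patterns proportional to the number of spins [6], a fact with rigorous proofs at small load [7]. In a cavity, however, the photon losses that relax the spins also heat them, and the dynamics has no detailed balance. Equilibrium arguments therefore do not decide whether the memory works.

Carollo and Lesanovsky [8] proved that mean-field theory is exact for the open multimode Dicke model when the number of modes $M$ and the time are held fixed as $N\to\infty$. From the stationary mean-field solutions they inferred a transition to a pattern-recognition phase. Their error bound grows exponentially in time, at a rate exponential in $M$. Its extension to Hopfield-type generators [9] is also restricted to finitely many patterns and finite times.

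For $M\propto N$ there are field-theoretic studies of the glassy regime [10,11]. At weak transverse field, second-order perturbation theory gives classical rate equations [3,4,12]. Rigorous versions of this approximation, such as [13,14], treat systems of fixed size, whereas here the perturbation has norm $\Omega N$. To our knowledge, it has not been proved that the quantum model stores extensively many patterns, or that it keeps them for a time exponential in $N$.

In this paper we prove both, for small load and weak transverse field, and we locate the coupling at which the memory fails. The main step bounds the quantum probabilities by those of the rate equation, uniformly in $N$ and accurately enough to control exponentially rare events.

**Open Dicke models at extensive load.—** We take the model of Ref. [8] with degenerate modes. The state obeys

$$
\dot\rho_t=-i[H,\rho_t]+\kappa\sum_{\mu=1}^M\Big(a_\mu\rho_ta_\mu^\dagger-\tfrac12\{a_\mu^\dagger a_\mu,\rho_t\}\Big), \tag{1}
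$$

$$
H=\Omega\sum_{k=1}^N\sigma_x^{(k)}+\omega\sum_{\mu=1}^M a_\mu^\dagger a_\mu+\frac{g}{\sqrt N}\sum_{\mu,k}G_{\mu,k}(a_\mu+a_\mu^\dagger)\sigma_z^{(k)} .
$$

The $G_{\mu,k}$ are independent uniform signs. The rows of $G$ are the patterns, and $\alpha=M/N$ is the load. A measurement of all $\sigma_z^{(k)}$ returns a configuration $\sigma\in\{\pm1\}^N$. Its overlaps with the patterns form the vector $\xi(\sigma)=G\sigma/N\in\mathbb R^M$.

The input is a noisy copy of a pattern. Let $G_k$ be the $k$-th column of $G$, and set

$$
A_\nu(\sigma)=\frac1N\sum_k G_{\nu,k}\,\sigma_k\,G_kG_k^{T}.
$$

The $\nu$-th column of this $M\times M$ matrix is $\xi(\sigma)$. We call $\sigma$ a *cue* for pattern $\nu$ with overlap $m_0\in(0,1]$ if $\|A_\nu(\sigma)-m_0\mathbf 1\|\le\alpha^{1/3}$. For small $\alpha$, flipping each entry of the pattern independently with probability $(1-m_0)/2$ gives a cue with probability tending to one. This remains true after $\sqrt\alpha N$ further arbitrary errors (see the remark after Lemma 1).

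**Kinetic dynamics.—** Define

$$
z=\frac\kappa2+i\omega,\qquad \Delta=\frac{4g^2\omega}{|z|^2},\qquad g_*=\frac{|z|^2}{\sqrt8\,\omega},\qquad b=\frac{g^2}{g_*^2}.
$$

At overlap $m$, flipping a spin away from the pattern costs energy $\Delta m$. In the slow time $s=\alpha\Omega^2t$, the golden-rule rate of this flip at small load is

$$
w(m)=\frac{4g^2\kappa}{\Delta^2m^2\,[(\omega+\Delta m)^2+\kappa^2/4]} ,
$$

and the reverse rate is $w(-m)$. This suggests the kinetic equation

$$
\frac{dm}{ds}=F(m):=(1-m)\,w(-m)-(1+m)\,w(m),\qquad m(0)=m_0. \tag{2}
$$

If the solution reaches zero, we continue it by zero. Below, $e_\nu$ is the $\nu$-th unit vector and $|\cdot|$ is the Euclidean norm.

**Theorem.** *Fix $\omega,\kappa,g>0$ with $g\ne g_*$, and fix $m_0\in(0,1]$ and $\varepsilon>0$. There is $\alpha_0>0$ such that, for every $\alpha_1\in(0,\alpha_0)$, there is $\Omega_0>0$ with the following property.*

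*For each fixed $\Omega\in(0,\Omega_0)$ there is $c>0$ such that, as $N\to\infty$ with $\alpha_1\le\alpha\le\alpha_0$, the following holds with probability tending to one over $G$. For every pattern $\nu$ and every cue for it with overlap $m_0$, the solution of Eq. (1) started from the cue and an empty cavity satisfies*

$$
\operatorname{Prob}_{\rho_t}\Big(\big|\xi-m(\alpha\Omega^2t)\,e_\nu\big|>\varepsilon\Big)\le e^{-cN}\qquad\text{for all }0\le t\le e^{cN}. \tag{3}
$$

*Outline of the proof.* The complete argument is in the Supplemental Material. It has three steps.

First, during a time $T$ with $1\ll T\ll1/\Omega$, only a small fraction of the spins flip. On every small set of spins, the matrix $G^TG/N$ is close to a multiple of the identity. The flipping spins therefore interact weakly, and we bound the quantum transition probabilities by those of independent spins.

Second, the light emitted during a shorter interval identifies the configuration up to far fewer errors than there were flips. The state thus becomes a mixture of states localized near classical configurations, and the first step can be repeated.

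Third, we analyze the resulting classical dynamics. For $g>g_*$ the overlaps contract towards the retrieved pattern. For $g<g_*$ they decay, and an entropy estimate prevents them from growing again. Every error is exponentially small in $N$, so the steps can be iterated exponentially often.

**Pattern-recognition phase transition.—** For every $m_0\in(0,1]$, the solution of Eq. (2) tends to

$$
m_*=\begin{cases}0,& g<g_*,\\[1mm] \dfrac{2\omega}{\sqrt{\omega^2+\kappa^2/4}}\;\dfrac{g_*}{g}\sqrt{1-\dfrac{g_*^2}{g^2}},& g>g_*.\end{cases} \tag{4}
$$

In the regime of the theorem, the model therefore has positive storage capacity for $g>g_*$. Each of the $\alpha N$ patterns is retrieved, with overlap close to $m_*$, and is held for an exponentially long time. Any fixed rate of random errors below $1/2$ is admissible if the load is small enough.

The retrieved states are almost stationary. Start from a pattern or its negative and average $\rho_t$ over $[0,e^{cN}]$. For $\varepsilon<m_*/4$, this gives $2M$ states that a measurement of $\xi$ distinguishes with exponentially small error. The generator of Eq. (1) maps each of them to an operator of trace norm at most $2e^{-cN}$.

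For $g<g_*$, the solution reaches zero at the time

$$
t_\dagger=\frac1{\alpha\Omega^2}\int_0^{m_0}\frac{dm}{|F(m)|},
$$

which does not grow with $N$. From then until time $e^{cN}$, we have $|\xi|\le\varepsilon$ with overwhelming probability.

The stationary mean-field solution of Ref. [8] exists above $g_{\rm crit}^2=\Omega|z|^2/(2\omega)$ and has overlap $(1-g_{\rm crit}^4/g^4)^{1/2}$. The two thresholds are related by

$$
\frac{g_*^2}{g_{\rm crit}^2}=\frac{T_{\rm eff}}{\Omega},\qquad T_{\rm eff}=\frac{\omega^2+\kappa^2/4}{4\omega},
$$

where $T_{\rm eff}$ is the known low-frequency temperature of a lossy cavity [15]. For fixed $g<g_*$ and small $\Omega$, mean-field theory thus predicts almost perfect retrieval, while the extensively loaded system loses the overlap. Moreover, Eq. (4) is not monotonic. The best overlap is $\omega/|z|$, attained at $g=\sqrt2\,g_*$, and stronger coupling degrades it.

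**Discussion.—** We have shown that, at small load and weak transverse field, cavity losses alone sustain an associative memory with extensively many patterns and an exponential lifetime. This is consistent with the theorem of Ref. [8]. For fixed $M$, the spins form macroscopic groups with conserved total spin. At extensive load these groups are absent, and slow heating sets the overlap. A related role of heating was found, without rigorous control, for interacting atoms in a single mode [16].

The proof gives no practical values for $\alpha_0$ and $\Omega_0$. It does not cover $g=g_*$, nondegenerate modes, or the limit $t\to\infty$ at fixed $N$. The largest admissible load and the phase diagram at larger $\Omega$ remain open.

---

# SUPPLEMENTAL MATERIAL

## Notation and auxiliary dynamics

We write $d$ for the Hamming distance and $\sigma^k$ for $\sigma$ with spin $k$ flipped. Set

$$
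B=G/\sqrt N,\qquad J=B^TB,\qquad u_k(\sigma)=\sigma_k\big((J-\alpha)\sigma\big)_k .
$$

Since $J_{kk}=\alpha$, we have $u_k(\sigma^k)=-u_k(\sigma)$. For a set $X$ of spins, $B_X$ consists of the corresponding columns of $B$, and $J_X=B_X^TB_X$.

Throughout, $G$ satisfies the bounds of Lemma 1, and $N$ is large compared with all other parameters. The constants $C,c$ in the lemmata never depend on $N$ or $\Omega$. In Lemmata 4–6 they may depend on $\alpha_1$ and on the number $\eta$ introduced next. Elsewhere they are independent of $\alpha$ and $\eta$.

**The rate equation.** Let $D=2\alpha g^2\kappa/|z|^2$ and $\zeta=4\alpha g^2/z^2$, and define

$$
K(u)=2\operatorname{Re}\int_0^\infty e^{-(i\Delta u+D)t+\zeta(1-e^{-zt})}\,dt,\qquad q(u)=\frac{K(u)}\alpha+\eta . \tag{S1}
$$

Here $\Omega^2K$ is the second-order rate of Refs. [3,4,12], and $\eta\in(0,\alpha]$ is an auxiliary constant. The *chain* flips spin $k$ at rate $q_k(\sigma)=q(u_k(\sigma))$ in slow time. Its transition matrix is $P_s$.

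**Scales.** Put

$$
\Lambda=\Omega^{-1/40},\qquad T=\Lambda^8,\qquad n_j=\lceil\Lambda^j\Omega^2N\rceil\quad(0\le j\le17).
$$

A *cycle* lasts $t_c=T+2\Lambda$, or $s_c=\alpha\Omega^2t_c$ in slow time. Thus $s_cN$ is of order $n_8$. A Hamming ball of radius $n_j$ has at most $\Lambda^{Cn_j}$ elements, and there are at most $\Lambda^{Cn_j}$ Fock states with at most $n_j$ photons.

**Localized states.** For frozen spins, the stationary cavity amplitude is $a^\sigma=-igB\sigma/z$. The operator

$$
\mathcal N=\sum_\sigma|\sigma\rangle\langle\sigma|\otimes\sum_\mu(a_\mu-a^\sigma_\mu)^\dagger(a_\mu-a_\mu^\sigma)
$$

counts photons relative to it. Let $\mathcal K_\sigma$ be the subspace on which $\mathcal N\le n_7$ and the configuration is within distance $n_7$ of $\sigma$. An operator of trace at most one is *localized with weights $p$* if it equals $\sum_\sigma\rho_\sigma$, where $\rho_\sigma\ge0$ is supported in $\mathcal K_\sigma$ and has trace $p(\sigma)$.

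**Histories.** Equation (1) arises from an isometry $V_t$ by tracing out the emitted light [17]. Its Dyson series is

$$
V_t=\sum_{j\ge0}(-i\Omega)^j\sum_{k_1,\dots,k_j}\int_{0<t_1<\dots<t_j<t}V_t^{\mathsf h}\,dt_1\cdots dt_j , \tag{S2}
$$

where the *history* $\mathsf h$ lists the sites and times of the flips. The terms of order $j$ have total absolute weight $(\Omega Nt)^j/j!$.

Each $V_t^{\mathsf h}$ is an isometry. Given the initial configuration, it determines a spin path $\sigma(t)$. On the light it acts as free damping followed by a displacement and a phase. In particular, coherent states stay coherent. The cavity amplitude obeys

$$
\dot a(t)=-z\,a(t)-igB\sigma(t), \tag{S3}
$$

and the emitted amplitude is $\sqrt\kappa\,a(t)$.

Finally, a one-mode Fock state is a superposition of coherent states:

$$
|j\rangle=(j!\,e^jj^{-j})^{1/2}\int_0^{2\pi}e^{-ij\phi}\,\big|\sqrt j\,e^{i\phi}\big\rangle\frac{d\phi}{2\pi}. \tag{S4}
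$$

The prefactor is at most $e^{j/2}$. Hence a unit vector with at most $n_j$ photons is a superposition of coherent states $|\beta\rangle$ with $|\beta|^2\le n_j$ and total absolute weight at most $\Lambda^{Cn_j}$. If it is entangled with another system, each term is tensored with a unit vector of that system.

## Proof of Main Theorem

We combine Lemma 6, which compares the quantum dynamics with the chain, and Lemma 9, which describes the chain.

Apply Lemma 9 with accuracy $\varepsilon/4$. This fixes $\alpha_0$. Given $\alpha_1$, it provides numbers $S,a>0$ that do not depend on $\eta$, and a class $\mathcal C$ of measures. Set $\eta=\min\{\alpha_1,a/(6S)\}$, and then take $\Omega$ small.

In the initial state, $\mathcal N$ is Poisson distributed with mean at most $CN$. Up to a norm error $e^{-N}$, Lemma 5 therefore applies. At time $2\Lambda$ the state is within $e^{-\Omega^2N}$, in trace norm, of a localized state whose weights lie within distance $2n_7$ of the cue. By Eq. (S6), these configurations satisfy $\|A_\nu-m_0\|\le2\alpha^{1/3}$.

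Group the subsequent cycles into blocks of slow duration between $S$ and $2S$. Suppose that a block starts from a localized state with weights $p$ as in Lemma 9. By Lemma 6, the state after each cycle of the block is close to a localized state with weights

$$
p'\le e^{3\eta sN}pP_s\le e^{aN}pP_s ,
$$

where $s$ is the slow time elapsed in the block. By Lemma 9(i), configurations whose overlaps deviate from the kinetic solution by more than $\varepsilon/2$ have $p'$-weight at most $e^{-aN}$. By Lemma 9(ii), removing weight $e^{-aN}$ at the end of the block leaves weights in $\mathcal C$. The next block can then begin.

The evolution contracts the trace norm, so the errors add. Up to time $t$ their sum is at most $C(1+t)(e^{-\Omega^2N}+e^{-aN})$.

It remains to treat times inside a cycle or before $2\Lambda$. Since $\Omega t_c\le2\Omega^{4/5}$, the terms of Eq. (S2) with more than $\sqrt\Omega N$ flips have total norm at most $e^{-\sqrt\Omega N}$. Also,

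$$
|\xi(\sigma)-\xi(\tau)|\le C\sqrt{d(\sigma,\tau)/N},
$$

and $m(s)$ is uniformly continuous. For small $\Omega$, these flips, the radius $n_7$ and the time offsets together cost less than $\varepsilon/2$. Equation (3) follows with $c=\frac13\min\{a,\Omega^2\}$. ∎

## LEMMATA

The first lemma contains the restricted isometry property familiar from compressed sensing [19].

**Lemma 1.** *Let $\ell(x)=x\log(e/x)$. With probability tending to one, the following bounds hold for all $x\in(0,1]$, all $X$ with $|X|\le xN$, all $v\in\mathbb R^M$ and all $L>0$:*

$$
\|BB^T-1\|\le C\sqrt\alpha, \tag{S5}
$$

$$
\|J_X-\alpha\|\le C\big[\sqrt{\alpha\ell(x)}+\ell(x)\big],\qquad \|B_X\|^2\le C[\alpha+\ell(x)], \tag{S6}
$$

$$
\frac1N\sum_{k:\,|G_k\cdot v|>L|v|}(G_k\cdot v)^2\le C\big(\alpha+e^{-cL^2}\big)|v|^2 . \tag{S7}
$$

*Proof.* We use the following estimate [18]. An $i\times j$ matrix $U$ of independent uniform signs satisfies, with probability at least $1-2e^{-t^2}$,

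$$
\|U^TU/i-1\|\le\max(y,y^2),\qquad y=C(\sqrt j+t)/\sqrt i .
$$

Taking $U=G^T$ and $t^2=M$ gives Eq. (S5). For Eq. (S6), take the columns in $X$, with $j=|X|$ and $t^2=2j\log(eN/j)$. The failure probabilities sum to at most $2\sum_{j\le N}(eN/j)^{-j}$, which tends to zero.

Now let $X$ be the set in Eq. (S7), and let $x=|X|/N$. The left-hand side is $|B_X^Tv|^2$. It lies between $xL^2|v|^2$ and $C[\alpha+\ell(x)]|v|^2$. If $\ell(x)\le\alpha$, the claim follows. Otherwise $L^2\le2C\log(e/x)$, so that $\ell(x)\le Ce^{-cL^2}$. ∎

*Remark.* For a randomly corrupted pattern, apply the same estimate separately to the flipped and the unflipped columns. This gives $\|A_\nu-m_0\|\le C\sqrt\alpha$. By Eq. (S6), a further $\sqrt\alpha N$ errors change $A_\nu$ by at most $C\sqrt\alpha\log(1/\alpha)$.

**Lemma 2.** *The function $K$ is nonnegative and Lipschitz. For small $\alpha$:*

*(a) $q(u)\le C[1+(u^2+\alpha^2)^{-1}]$ for all $u$.*

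*(b) $q(u)=w(u)+O(\alpha)$ on compact sets not containing zero.*

*(c) $q(u)\ge c/\delta^2$ if $\delta$ is small and $\alpha,|u|\le\delta$.*

*(d) $|q(u)-e^{-2bu}q(-u)|\le C|u|$ for $|u|\le1$.*

*Proof.* Nonnegativity is shown below Eq. (S11). Expanding the exponential in Eq. (S1) gives

$$
K(u)=2\operatorname{Re}\sum_{j\ge0}\frac{e^\zeta(-\zeta)^j}{j!\,(i\Delta u+D+jz)} .
$$

We separate the term $j=0$ and use $\Delta\operatorname{Im}\zeta=-bD$. This yields

$$
q(u)=\frac{2D\operatorname{Re}e^\zeta}{\alpha}\;\frac{1-b_\alpha u}{\Delta^2u^2+D^2}+r_\alpha(u),\qquad b_\alpha=b+O(\alpha^2),
$$

where $r_\alpha$ and $r_\alpha'$ are bounded uniformly in $u$ and $\alpha$. This proves the Lipschitz property, (a) and (c). It also proves (d), because $(1-bu)-e^{-2bu}(1+bu)=O(u^3)$.

For (b), put $y=\Delta u$. Up to $O(\alpha)$, only the terms $j=0,1$ contribute to $q$. They give

$$
\frac{8g^2}{y^2}\operatorname{Re}\Big[\frac1z-\frac{iy}{z^2}-\frac{y^2}{z^2(z+iy)}\Big]=\frac{8g^2}{y^2}\operatorname{Re}\frac1{z+iy}=w(u).\qquad∎
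$$

The next lemma removes a weak interaction from an oscillatory integral while keeping the cancellations within each factor. We write $\exp_n(x)=\sum_{j\le n}x^j/j!$.

**Lemma 3.** *For $k=1,\dots,N$, let $\chi_k$ be a complex measure on a space with a distinguished point $\varnothing$. Suppose that it has total mass $Z_k$, and variation at most $\theta$ outside $\varnothing$. For $\gamma=(\gamma_k)$, let $X=\{k:\gamma_k\ne\varnothing\}$. Let $W(\gamma)$ be a finite sum of bounded functions of two coordinates, with*

$$
|W|\le r^2|X|\max(1,|X|/n)
$$

*for some $r\in(0,1]$ and some integer $n\ge1$. Then $\exp_n(|W|/r^2)\le e^{2|X|}$, and*

$$
\Big|\int\exp_n(W)\prod_kd\chi_k\Big|\le\prod_k\big(|Z_k|+2e^2r\theta\big).
$$

*Proof.* With $y=\max(1,|X|/n)$, we have $\exp_n(y|X|)\le y^ne^{|X|}\le e^{2|X|}$. This is the first claim.

Write $\chi_k=Z_k\delta_\varnothing+\tilde\chi_k$. Then $\tilde\chi_k$ has mass zero and variation at most $2\theta$. Expand the product, and let $Y$ be the set of sites that carry $\tilde\chi_k$.

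Each term of $W^j$ depends on at most $2j$ coordinates, so its integral vanishes if $|Y|>2j$. If $|Y|\le2j$, then $1\le r^{|Y|-2j}$. The integral is therefore bounded by

$$
\sum_Yr^{|Y|}\prod_{k\notin Y}|Z_k|\int\exp_n(|W|/r^2)\prod_{k\in Y}d|\tilde\chi_k|\prod_{k\notin Y}d\delta_\varnothing .
$$

Here $X\subset Y$, so the last integral is at most $(2e^2\theta)^{|Y|}$. Summing over $Y$ proves the second claim. ∎

In Lemmata 4–6, $\Omega$ is sufficiently small given $\alpha_1$ and $\eta$. Define

$$
Q(\sigma,\tau)=e^{-s_c\sum_kq_k(\sigma)}\prod_{k:\,\tau_k\ne\sigma_k}s_c\,q_k(\sigma).
$$

**Lemma 4.** *There is $C_1$ with the following property. For every unit vector $\psi\in\mathcal K_\sigma$, the vector $V_T\psi$ is within $e^{-n_6}$ of a vector $\Psi$ such that:*

- *$\|\Psi\|\le1$, and $\mathcal N\le C_1N$ on $\Psi$;*
- *the component $\Psi_\tau$ with configuration $\tau$ vanishes if $d(\sigma,\tau)>C_1n_8$;*
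- *$\|\Psi_\tau\|^2\le e^{2\eta s_cN}Q(\sigma,\tau)$ for all $\tau$.*

*Proof.* By Eq. (S4), $\psi$ is a superposition, of total weight at most $\Lambda^{Cn_7}$, of states

$$
|\sigma^0\rangle\otimes|a^{\sigma^0}+\beta\rangle,\qquad d(\sigma,\sigma^0)\le n_7,\quad|\beta|^2\le n_7 .
$$

We first treat one such state.

*Step 1: factorization.* By Eq. (S2), the probability of the final configuration $\tau$ is an integral over pairs of paths $\sigma^0+x(t)$ and $\sigma^0+x'(t)$ that both end at $\tau$. The integrand is the overlap $I$ of the two field states, so $|I|\le1$. It is the Gaussian influence functional [20]. With $y=x-x'$,

$$
\log I=-i\int_0^Ty(t)\cdot h(t)\,dt-g^2\int_0^T\!dt\int_0^t\!dt'\;y(t)\cdot J\big[e^{-z(t-t')}x(t')-e^{-\bar z(t-t')}x'(t')\big], \tag{S8}
$$

where

$$
h(t)=-\tfrac\Delta2J\sigma^0+2g\operatorname{Re}\big(e^{-zt}B^T\beta\big).
$$

In the double integral, split $J=\alpha+(J-\alpha)$. This gives $I=e^W\prod_kI_k$, where $W$ is the contribution of $J-\alpha$.

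The factor $I_k$ is the influence functional of a single spin in the real field $h_k(t)$. That spin is coupled through $g\sqrt\alpha\,(\sigma_z-\sigma_k^0)(a+a^\dagger)$ to its own damped mode, which is initially empty. In particular, $|I_k|\le1$. Let $f_k$ be the probability that this single spin is flipped at time $T$.

Let $\gamma_k$ record the flip times of spin $k$ on both paths, with $\varnothing$ meaning no flips. Let $\chi_k$ be $I_k$ times the Dyson measure, restricted to pairs that end at $\tau_k$. Its mass $Z_k$ equals $f_k$ if $\tau_k\neq\sigma_k^0$, and $1-f_k$ otherwise. The nonempty pairs with equal endpoints have total absolute weight

$$
\cosh(2\Omega T)-1\le\theta:=3\Omega^2T^2 .
$$

*Step 2: removing the interaction.* The vectors $x,x',y$ are supported on $X=\{k:\gamma_k\ne\varnothing\}$, and their entries are bounded by $2$. By Eq. (S6),

$$
|W|\le CT|X|\,\|J_X-\alpha\|\le CT\sqrt{\ell(n_{17}/N)}\;|X|\max(1,|X|/n_{17}).
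$$

The prefactor is $O(\Lambda^{-23})$. Hence Lemma 3 applies with $n=n_{17}$ and $r=\Lambda^{-11}$.

We claim that

$$
\Big|I-\exp_n(W)\prod_kI_k\Big|\le2e^{3|X|-n}. \tag{S9}
$$

For $|X|\le n$, the Taylor remainder is at most $r^{2n}e^n\le e^{-n}$. For $|X|>n$, the left-hand side is at most $1+e^{2|X|}$. Both bounds imply Eq. (S9).

Integrated and summed over $\tau$, the right-hand side of Eq. (S9) is at most $2e^{-n}(1+e^3\theta)^N\le e^{-n/2}$. Thus

$$
\operatorname{Prob}(\tau)\le\prod_k(Z_k+2e^2r\theta)+\operatorname{err}(\tau),\qquad\sum_\tau\operatorname{err}(\tau)\le e^{-n_{17}/2}. \tag{S10}
$$

Note that $r\theta=3\Lambda^5\Omega^2=o(s_c)$ as $\Omega\to0$.

*Step 3: the single spin.* Up to $O(\theta^2)$, $f_k$ is the contribution of one flip on each path. Suppose that $\beta=0$ and that the first path flips a time $t$ before the second. Then Eq. (S8) makes $I_k$ equal to the integrand of Eq. (S1) at $u=u_k(\sigma^0)$. The opposite order gives its complex conjugate.

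This integrand is bounded by $Ce^{-Dt}$, and a nonzero $\beta$ changes its phase by at most $C|(B^T\beta)_k|$. Therefore

$$
f_k=\Omega^2T\Big[K\big(u_k(\sigma^0)\big)+O\big(T^{-1}+|(B^T\beta)_k|\big)\Big]+O(\theta^2). \tag{S11}
$$

The contribution just computed is a squared norm. Taking $\beta=0$ and an arbitrary constant field shows that $TK(u)+O(1)\ge0$ for all $T$. Hence $K\ge0$.

*Step 4: comparison with $Q$.* The vectors $B^T\beta$ and $(J-\alpha)(\sigma^0-\sigma)$ have squared norms at most $Cn_7$. Since $K$ is Lipschitz, all but $Cn_7$ spins satisfy $\sigma^0_k=\sigma_k$ and

$$
\big|f_k-s_c(q_k(\sigma)-\eta)\big|+2e^2r\theta\le\eta s_c/2 .
$$

For these spins, the factor in Eq. (S10) exceeds the corresponding factor of $Q$ by a ratio of at most $e^{3\eta s_c/2}$. For each remaining spin the ratio is at most $\Lambda^C$, because $q\ge\eta$.

By the Cauchy–Schwarz inequality, passing back to $\psi$ costs another factor $\Lambda^{Cn_7}$. Since $n_7\log\Lambda=o(s_cN)$, we obtain

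$$
\|(V_T\psi)_\tau\|^2\le\tfrac12e^{2\eta s_cN}Q(\sigma,\tau)+\operatorname{err}'(\tau),\qquad\sum_\tau\operatorname{err}'(\tau)\le e^{-n_{17}/3}.
$$

We now discard three parts of $V_T\psi$.

1. The components for which $\operatorname{err}'(\tau)$ exceeds the first term have total probability at most $2e^{-n_{17}/3}$.
2. The remaining components with $d(\sigma,\tau)>C_1n_8$ have probability at most $e^{Cn_8}\sum_{j>C_1n_8}(Cn_8)^j/j!$. For large $C_1$ this is at most $e^{-n_8}$.
3. The part with $\mathcal N>C_1N$ has norm at most $e^{-N}$ for large $C_1$. Indeed, by Eq. (S3), each history and each coherent initial state gives a Poisson distribution of mean at most $CN$. Their total weight is at most $\Lambda^{Cn_7}e^{\Omega TN}\le e^N$.

What remains is $\Psi$. ∎

**Lemma 5.** *Let $\Psi$ have the first two properties in Lemma 4. It may be entangled with an auxiliary system. After a further time $2\Lambda$, the state of spins and cavity is within $e^{-n_6/2}$, in trace norm, of a localized state with weights*

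$$
p(\sigma')\le\Lambda^{Cn_6}\sum_{\tau:\,d(\tau,\sigma')\le2n_7}\|\Psi_\tau\|^2 . \tag{S12}
$$

*Proof. Step 1: few spins flip.* On vectors supported within distance $j$ of $\sigma$, the operator $\sum_k\sigma_x^{(k)}$ has norm at most $2\sqrt{N(j+1)}$. This follows by splitting it into collective raising and lowering operators.

Let $V'$ be the series (S2) for $V_{2\Lambda}$, truncated at order $n_6$. We have $\Lambda\Omega\sqrt{Nn_8}\le Cn_5$, so the iterated Duhamel formula gives

$$
\|(V_{2\Lambda}-V')\Psi\|\le\frac{(Cn_5)^{n_6+1}}{(n_6+1)!}\le e^{-n_6}.
$$

The histories in $V'$ have total weight at most $\Lambda^{Cn_6}$.

*Step 2: the old photons leave.* Fix such a history, an initial configuration $\tau$, and a unit field vector with $\mathcal N\le C_1N$. Under free damping, each photon is still in the cavity at time $\Lambda$ with probability $e^{-\kappa\Lambda}$. More than $n_6$ remain with probability at most

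$$
\Lambda^{Cn_6}e^{-\kappa\Lambda n_6}\le e^{-cn_7}.
$$

Discard this part and apply Eq. (S4). The cavity state at time $\Lambda$ becomes a superposition of coherent states of total weight at most $\Lambda^{Cn_6}$. By Eq. (S3), each of them satisfies

$$
|a(t)-a^\tau|^2\le Cn_6\qquad\text{for }\Lambda\le t\le2\Lambda .
$$

*Step 3: the new light identifies the spins.* Consider the light emitted during $[\Lambda,2\Lambda]$. For each mode, measure its time-averaged quadrature along the phase of $-i/z$. For each of the coherent states above, the rescaled outcome is

$$
y=B\tau+y_1+y_2 .
$$

Here $|y_1|^2\le Cn_6$, and $y_2$ is a centered Gaussian vector with covariance $(C/\Lambda)\mathbf 1$.

Let $\hat\sigma$ minimize $|y-B\hat\sigma|$ over the ball of radius $C_1n_8$ about $\sigma$. Take a point $\tau'$ of this ball at distance $j\ge n_7/2$ from $\tau$. By Eq. (S6), $|B(\tau'-\tau)|^2\ge2\alpha j$, which is much larger than $|y_1|^2$.

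The point $\tau'$ can fit $y$ as well as $\tau$ only if the component of $y_2$ along $B(\tau'-\tau)$ is at least $|B(\tau'-\tau)|/4$. This has probability at most $e^{-c\Lambda j}$. There are at most $\Lambda^{Cj}$ such points. Hence $d(\hat\sigma,\tau)<n_7/2$ except with probability $e^{-n_7}$.

The final configuration is within $n_6$ of $\tau$. The final value of $\mathcal N$ is Poisson distributed with mean at most $Cn_6$. The spins and cavity therefore lie in $\mathcal K_{\hat\sigma}$ except with probability $2e^{-n_7}$.

*Step 4: summation.* Let $\Pi_{\sigma'}$ project onto $\hat\sigma=\sigma'$ in the emitted light and onto $\mathcal K_{\sigma'}$ in the system. Set $\Pi=\sum_{\sigma'}\Pi_{\sigma'}$. Steps 2 and 3 give

$$
\|(1-\Pi)V^{\mathsf h}_{2\Lambda}\Psi_\tau\|\le e^{-cn_7}\|\Psi_\tau\| .
$$

For a fixed history, different $\tau$ lead to different final configurations, and $\Pi$ is diagonal in the configuration. These vectors are therefore orthogonal, and the same bound holds for $\Psi$. Summing over histories gives $\|(1-\Pi)V'\Psi\|\le e^{-n_6}$.

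Divide $\Pi V'\Psi$ by its norm if that norm exceeds one. Then trace out the emitted light and the auxiliary system. Cross terms between different values of $\hat\sigma$ vanish, so the result is localized. Finally, $\Pi_{\sigma'}V'\Psi$ depends only on the components with $d(\tau,\sigma')\le n_7+n_6$, and $\|V'\|\le\Lambda^{Cn_6}$. This proves Eq. (S12). ∎

**Lemma 6.** *Let $\rho$ be localized with weights $p$. After $j$ cycles, the state is within $je^{-\Omega^2N}$, in trace norm, of a localized state with weights*

$$
p'\le e^{3\eta sN}\,pP_s,\qquad s=js_c .
$$

*Proof.* By linearity and iteration, it suffices to treat one cycle and a unit vector in $\mathcal K_\sigma$. Changing one spin of $\tau$ changes $Q(\sigma,\tau)$ by a factor of at most $\Lambda^C$. Lemmata 4 and 5 therefore give weights that are supported on $d(\sigma,\sigma')\le Cn_8$ and bounded by $\Lambda^{Cn_7}e^{2\eta s_cN}Q(\sigma,\sigma')$. It remains to show that, on this set,

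$$
P_{s_c}(\sigma,\sigma')\ge e^{-o(s_cN)}Q(\sigma,\sigma')\qquad\text{as }\Omega\to0 .
$$

Let $X$ be the set on which $\sigma$ and $\sigma'$ differ. Keep only the paths of the chain on which each $k\in X$ flips once, at a time $s_k$, and no other spin flips. Along these paths the total jump rate differs from its initial value by at most $C\sqrt{N|X|}=o(N)$.

Now regard the $s_k$ as independent and uniform on $[0,s_c]$, and set $y(s)=(J-\alpha)(\sigma(s)-\sigma)$. Since $\log q$ is Lipschitz, the logarithm of the rate of flip $k$ differs from $\log q_k(\sigma)$ by at most $C|y_k(s_k)|$. The function $y_k(\cdot)$ does not depend on $s_k$, because $J-\alpha$ has zero diagonal. Hence

$$
\mathbb E\sum_{k\in X}|y_k(s_k)|=\frac1{s_c}\int_0^{s_c}\mathbb E\sum_{k\in X}|y_k(s)|\,ds\le2|X|\,\|J_X-\alpha\|=o(s_cN).
$$

Jensen's inequality completes the proof. ∎

The remaining lemmata concern only the chain. By a gauge transformation, which preserves Lemma 1, we assume that $G_{\nu,k}=1$ for all $k$. For a configuration we write $A=A_\nu$ and $\xi=me_\nu+v$, with $v\perp e_\nu$. We also set

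$$
\Gamma(m)=w(-m)+w(m),\qquad\Theta(m)=w(-m)-w(m),
$$

so that $F=\Theta-m\Gamma$.

**Lemma 7.** *Fix $m_{\min}>0$, and let $\alpha$ be small. Start the chain in*

$$
\mathcal T=\{m\ge m_{\min},\ \ |v|^2\le\alpha^{1/2},\ \ \|A-m\|\le\alpha^{1/30}\},
$$

*and run it for a time $h\in[\alpha^{5/6},2\alpha^{5/6}]$. Except with probability $e^{-\alpha^3N}$, the vector $\xi$ stays within $\alpha^{1/2}$ of its initial value, and the final values satisfy*

$$
\big\|A'-A-h[\Theta(m)-\Gamma(m)A]\big\|\le h\,\alpha^{1/20}, \tag{S13}
$$

$$
|v'|^2\le[1+2hF'(m)]\,|v|^2+Ch\,\alpha^{8/15}. \tag{S14}
$$

*Proof.* Spins in a nearly vanishing field flip at rates of order $\alpha^{-2}$. We first show that their effect is negligible.

Put $\lambda=\log(1/\alpha)$ and $y_k=G_k\cdot v$, so that initially $(J\sigma)_k=m+y_k$. Let $X=\{k:|y_k|>\alpha^{1/8}\}$. By Eq. (S7),

$$
\sum_{k\in X}y_k^2\le C\alpha^{3/2}N,\qquad\sum_{k\in X}|y_k|\le C\alpha^{11/8}N,\qquad|X|\le C\alpha^{5/4}N. \tag{S15}
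$$

We use no information on how the spins in $X$ move.

Let $\bar w$ be the maximum of $w$ on $m_{\min}/2\le|u|\le2$. Stop the chain when its distance from $\sigma$ exceeds $(2\bar w+4)hN$. Until then, Eq. (S6) gives $|\xi(s)-\xi(0)|^2\le Ch^2\lambda$. The changes of the fields, $x_k(s)=G_k\cdot(\xi(s)-\xi(0))$, thus satisfy $\sum_k|x_k|\le Ch\sqrt\lambda\,N$.

By Eq. (S7), at most $C\alpha h^2\lambda N$ spins have $|x_k(s)|>m_{\min}/4$. By Lemma 2(a), their total rate is at most $C\alpha^{2/3}\lambda N$. Lemma 2(b) applies to every other spin outside $X$. Hence

$$
\sum_{k\notin X}\Big|\sigma_k(s)\,q_k(\sigma(s))-\sigma_k\,w\big(\sigma_k(m+y_k)\big)\Big|\le\alpha^{3/5}N. \tag{S16}
$$

In particular, the total rate outside $X$ is at most $(\bar w+1)N$. A Poisson bound shows that the chain is stopped before time $h$ with probability at most $e^{-chN}$.

Let $\phi\in[-1,1]^N$ vanish on $X$, and let $0<r\le1$. We use Eq. (S16), the identity $-2\sigma_kw(\sigma_km)=\Theta(m)-\sigma_k\Gamma(m)$, and Bernstein's inequality for the martingale part of $\sum_k\phi_k\sigma_k(s)$. Except with a further probability $2e^{-cr^2hN}$, they give

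$$
\frac1N\sum_k\phi_k(\sigma_k'-\sigma_k)=\frac hN\sum_k\phi_k\big[\Theta(m+y_k)-\sigma_k\Gamma(m+y_k)\big]+h\,O(r+\alpha^{3/5}). \tag{S17}
$$

*Proof of Eq. (S13).* Let $e$ run through a $1/4$-net of the unit sphere of $\mathbb R^M$ with at most $9^M$ points. Take $\phi_k=(G_k\cdot e)^2/\lambda^2$ if $k\notin X$ and $|G_k\cdot e|\le\lambda$, and $\phi_k=0$ otherwise. By Eqs. (S6) and (S7), the omitted values of $(G_k\cdot e)^2$ sum to at most $C\alpha N\le Ch\alpha^{1/6}N$.

With $r=\alpha^{1/16}$ we have $r^2h\gg\alpha$, so Eq. (S17) holds on the whole net. Replacing $y_k$ by zero costs $O(h\alpha^{1/8})$. Using Eq. (S5), we find

$$
e\cdot(A'-A)e=h\big[\Theta(m)-\Gamma(m)\,e\cdot Ae+O(\lambda^2\alpha^{1/16})\big].
$$

The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on the net. This proves Eq. (S13).

*Proof of Eq. (S14).* We have

$$
|v'|^2-|v|^2=\frac2N\sum_ky_k(\sigma_k'-\sigma_k)+O(h^2\lambda).
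$$

By Eq. (S15), the spins in $X$ contribute $O(h\alpha^{13/24})$. For the others, use Eq. (S17) with $\phi_k=y_k$ and $r=\alpha^{3/5}$. Expand $\Theta$ and $\Gamma$ to first order in $y_k$, at a cost $O(h\alpha^{1/8}|v|^2)$. Then restore the spins in $X$ using Eq. (S15). Four sums appear:

$$
\frac1N\sum_ky_k=O(\sqrt\alpha\,|v|),\qquad\frac1N\sum_k\sigma_ky_k=|v|^2,
$$

$$
\frac1N\sum_ky_k^2=[1+O(\sqrt\alpha)]\,|v|^2,\qquad\frac1N\sum_k\sigma_ky_k^2=v\cdot Av=[m+O(\alpha^{1/30})]\,|v|^2 .
$$

The coefficient of $2h|v|^2$ is thus $-\Gamma+\Theta'-m\Gamma'=F'$. All errors are $O(h\alpha^{8/15})$. ∎

Near $\xi=0$ almost all spins are in weak fields, and Lemma 7 does not apply. There we use the decay of a Rényi divergence, in the spirit of Ref. [21]. Define

$$
E(\sigma)=\frac b2\,\sigma\cdot J\sigma-N\log2,\qquad\tilde E(\sigma)=\max_\tau\big[E(\tau)-\alpha^{-3}d(\sigma,\tau)\big].
$$

With $\vartheta=\alpha^9$, set

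$$
R(p)=\frac1\vartheta\log\sum_\sigma p(\sigma)^{1+\vartheta}e^{-\vartheta\tilde E(\sigma)} .
$$

The functional $R$ is increasing in $p$, and $R(p)\le N\log2$ for sub-probability measures.

**Lemma 8.** *Let $b<1$. There is $C_0$ such that the following holds for small $\delta$ and $\alpha\le\delta^3$.*

*(a) Let $p_s$ be the sub-probability law of the chain killed outside $\mathcal D_\delta=\{|m|\le\delta/3,\ |v|\le\delta^{5/4}\}$. Then*

$$
\frac d{ds}R(p_s)\le-\frac c{\delta^2}\big[R(p_s)-C_0\delta^3N\big].
$$

*(b) If $R(p)\le3C_0\delta^3N$, then $p(|\xi|^2\ge\delta^{5/2}/2)\le e^{-c\vartheta\delta^{5/2}N}$.*

*Proof.* Write $\nabla_kE(\sigma)=E(\sigma^k)-E(\sigma)=-2bu_k(\sigma)$. Call the edge $\{\sigma,\sigma^k\}$ *weak* if $|u_k|\le\delta$, and *strong* otherwise. On $\mathcal D_\delta$, a strong edge requires $|G_k\cdot v|>\delta/2$. Equation (S7) then gives

$$
\sum_{k\text{ strong}}(1+|u_k|)\le C\big(\alpha+e^{-c/\sqrt\delta}\big)\sqrt\delta\,N\le\delta^3N . \tag{S18}
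$$

Let $\tau$ attain the maximum in $\tilde E(\sigma)$. Since $|E(\tau)-E(\sigma)|\le C\sqrt{Nd(\sigma,\tau)}$, we have $\sqrt{Nd(\sigma,\tau)}\le C\alpha^3N$. Using $\tau^k$ as a competitor for $\sigma^k$ shows that $\nabla_k\tilde E(\sigma)\ge\nabla_kE(\tau)$. Consequently,

$$
0\le\tilde E-E\le C\alpha^3N,\qquad|\nabla_k\tilde E|\le\alpha^{-3},\qquad\sum_k(\nabla_kE-\nabla_k\tilde E)_+\le C\alpha^3N. \tag{S19}
$$

*Step 1: differentiation.* Let $\hat p$ be the probability measure proportional to $p_s^{1+\vartheta}e^{-\vartheta\tilde E}$. Write $\hat{\mathbb E}$ for its expectation, and put $\vartheta'=\vartheta/(1+\vartheta)$. The master equation gives

$$
\frac{dR}{ds}=\hat{\mathbb E}\sum_kq_k\,\frac{e^{\vartheta'(x_k+y_k)}-1}{\vartheta'},
$$

where

$$
x_k=\nabla_k\log\hat p-\mathbf 1_{\rm weak}\nabla_kE,\qquad y_k=\mathbf 1_{\rm weak}\nabla_kE-\nabla_k\tilde E .
$$

The value $x_k=-\infty$ is allowed. We use $2e^{x+y}\le e^{2x}+e^{2y}$ and the fact that $(e^{tx}-1)/t$ increases with $t>0$. They bound the fraction by

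$$
2(e^{x_k/2}-1)+y_k+C\vartheta\alpha^{-6}.
$$

All rates are at most $C\alpha^{-2}$, and rates on strong edges are at most $C\delta^{-2}$. By Eqs. (S18) and (S19), the last two terms therefore contribute at most $C\delta N$.

On a strong edge, $2\hat p(\sigma)(e^{x_k/2}-1)\le\hat p(\sigma^k)$. By Eq. (S18), strong edges also contribute at most $C\delta N$ to the first term.

For weak edges, put $\pi=e^E$ and $f=\sqrt{\hat p/\pi}$, and let primes denote the other endpoint. The two directions of such an edge contribute

$$
-(\pi q+\pi'q')(f'-f)^2+(\pi q-\pi'q')(f'^2-f^2).
$$

By Lemma 2(c) and (d), this is at most

$$
-c\delta^{-2}(\pi+\pi')(f'-f)^2+C\delta(\hat p+\hat p').
$$

Let $h=(J-\alpha)\sigma$. Let $\beta_k$ and $t_k=\tanh(bh_k)$ be the conditional means of $\sigma_k$, given the other spins, under $\hat p$ and $\pi$ respectively. Then

$$
(\pi+\pi')(f'-f)^2=(\hat p+\hat p')\Bigg(\sqrt{\frac{1+\beta_k}{1+t_k}}-\sqrt{\frac{1-\beta_k}{1-t_k}}\Bigg)^2\ge(\hat p+\hat p')(\beta_k-t_k)^2 .
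$$

Write $\|\beta\|^2=\hat{\mathbb E}\sum_k\beta_k^2$, and similarly for other vectors. Restoring the strong edges by Eq. (S18), we obtain

$$
\frac{dR}{ds}\le-c\delta^{-2}\|\beta-t\|^2+C\delta N. \tag{S20}
$$

*Step 2: coercivity.* Since $J\ge0$, we have $|h|^2\le\|J\|(\sigma\cdot h+\alpha N)+\alpha^2N$. Moreover, $\hat{\mathbb E}\,\sigma\cdot h=\hat{\mathbb E}\,\beta\cdot h$, because $h_k$ does not depend on $\sigma_k$. Hence $\|h\|\le\|J\|\,\|\beta\|+C\sqrt{\alpha N}$.

Now $|t_k|\le b|h_k|$, and $b\|J\|\le(1+b)/2<1$ by Eq. (S5). Therefore

$$
\|\beta-t\|^2\ge c\|\beta\|^2-C\alpha N. \tag{S21}
$$

Since $p_s$ has mass at most one, $\hat{\mathbb E}\log(\hat p/p_s)\ge0$. This gives the first inequality in

$$
R\le\hat{\mathbb E}\,[\log\hat p-\tilde E]\le\hat{\mathbb E}\log(2^N\hat p)\le\|\beta\|^2 .
$$

The last inequality is tensorization of entropy [22]: relative entropy with respect to a product measure is at most the sum of the mean conditional one-spin relative entropies. Each of these is at most $\hat{\mathbb E}\beta_k^2$. Together with Eqs. (S20) and (S21), this proves (a).

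*Step 3: the tail.* Let $b'=(1+b)/2$. Gaussian linearization and $\cosh x\le e^{x^2/2}$ give

$$
2^{-N}\sum_\sigma e^{b'\sigma\cdot J\sigma/2}\le\det(1-b'BB^T)^{-1/2}\le e^{C\alpha N}.
$$

Since $\sigma\cdot J\sigma=N|\xi|^2$, the set $\mathcal S=\{|\xi|^2\ge\delta^{5/2}/2\}$ satisfies $\sum_{\mathcal S}e^{\tilde E}\le e^{-c\delta^{5/2}N}$. Hölder's inequality gives

$$
p(\mathcal S)\le\Big(e^{R(p)}\sum_{\mathcal S}e^{\tilde E}\Big)^{\vartheta'} .
$$

As $\delta^3\ll\delta^{5/2}$, this proves (b). ∎

**Lemma 9.** *Fix $g\ne g_*$, $m_0$ and $\varepsilon$, and let $\alpha\in[\alpha_1,\alpha_0]$ with $\alpha_0$ small. There are $S\ge1$ and $a>0$, uniform in $N$, $\alpha$ and $\eta$, and a class $\mathcal C$ of sub-probability measures, with the following properties.*

*We have $|m(s)-m_*|\le\varepsilon$ for $s\ge S$. Let $p$ be a sub-probability measure of one of two kinds:*

- *$p$ is supported on $\{\|A-m_0\|\le2\alpha^{1/3}\}$, in which case put $\bar m(s)=m(s)$;*
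- *$p\in\mathcal C$, in which case put $\bar m(s)=m_*$.*

*Then:*

*(i) For $s\le2S$, we have $pP_s(|\xi-\bar m(s)e_\nu|>\varepsilon)\le e^{-2aN}$.*

*(ii) For $S\le s\le2S$, every sub-probability measure $p'\le e^{aN}pP_s$ can be turned into an element of $\mathcal C$ by removing mass at most $e^{-aN}$.*

*Proof.* We use the properties of $F$ derived in the next section. Equation (S13) implies

$$
|m'-m-hF(m)|\le h\alpha^{1/20},\qquad\|A'-m'\|\le[1-h\Gamma(m)]\,\|A-m\|+2h\alpha^{1/20}. \tag{S22}
$$

For a measure of the first kind, initially $|v|^2\le4\alpha^{2/3}$. Iterate Eqs. (S14) and (S22) over any fixed interval on which $m(s)$ is bounded away from zero. The discrete Gronwall inequality shows that the chain is in $\mathcal T$ after every step, and that

$$
\sup_s|\xi(s)-m(s)e_\nu|=o(1)\qquad\text{as }\alpha\to0. \tag{S23}
$$

These statements fail only with probability exponentially small in $N$. Note that any time $s\ge1$ is an integer multiple of an admissible step $h$.

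*Case $g>g_*$.* Choose a small $\varepsilon'\le\varepsilon/2$ such that $F'\le-c$ on $|m-m_*|\le\varepsilon'$. Let $\mathcal C$ consist of the sub-probability measures supported on $\mathcal T\cap\{|m-m_*|\le\varepsilon'\}$. By Eqs. (S14) and (S22), a successful step maps this set into itself.

Choose $S$ with $|m(S)-m_*|\le\varepsilon'/2$. By Eq. (S23), measures of the first kind reach this set. Claims (i) and (ii) follow for small $a$.

*Case $g<g_*$.* Let $s_\dagger$ be the time at which $m(s)$ vanishes, and put $S=s_\dagger+1$. Fix a small $\delta<m_0$ with $\delta^{5/4}\le\varepsilon/2$, and set

$$
\mathcal B=\{|\xi|^2\le\delta^{5/2}\}\subset\mathcal D_\delta .
$$

Let $\mathcal C$ consist of the sub-probability measures supported on $\mathcal B$ with $R\le3C_0\delta^3N$.

Start from $p\in\mathcal C$, and kill the chain outside $\mathcal D_\delta$. By Lemma 8(a), $R$ stays below $3C_0\delta^3N$, and it is at most $2C_0\delta^3N$ for $s\ge1$. Killing occurs only from configurations with $|\xi|^2\ge\delta^{5/2}/2$, at rate at most $CN/\alpha^2$. By Lemma 8(b), the killed mass and the mass outside $\mathcal B$ are exponentially small up to time $2S$. This proves (i).

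For $1\le s\le2S$ we may thus write $pP_s=p_1+p_2$. Here $p_1$ is supported on $\mathcal B$ with $R(p_1)\le2C_0\delta^3N$, and $p_2$ has mass at most $e^{-2aN}$. Replace $p'$ by $\min(p',e^{aN}p_1)$. This removes mass at most $e^{-aN}$ and leaves

$$
R\le2C_0\delta^3N+(1+1/\vartheta)\,aN .
$$

For small $a$ the result lies in $\mathcal C$, which proves (ii).

It remains to show that a measure of the first kind enters $\mathcal C$ before time $s_\dagger$. Let $\delta_j=2^{-j}\delta$, and define $s_j$ by $m(s_j)=\delta_j/4$. Since $|F(m)|\le C/m$, we have $s_{j+1}-s_j\ge c\delta_j^2$.

On $[s_j,s_{j+1}]$, kill the chain outside $\mathcal D_{\delta_j}$. By Eq. (S23), for any fixed number of intervals and small $\alpha$, this removes exponentially small mass. Lemma 8(a) gives

$$
R(s_{j+1})\le e^{-c}\,R(s_j)_++C_0\delta_j^3N .
$$

Initially $R\le N\log2$. Hence there is $j$, independent of $\alpha$, such that $R(s_j)\le C_0\delta^3N$ and $m(s_j)^2\le\delta^{5/2}/2$. At time $s_j$ the law lies in $\mathcal C$, up to exponentially small mass. Equation (S23) gives (i) before $s_j$, and the argument above applies afterwards. ∎

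## Stationary solutions of the kinetic equation

From the definition of $w$ and the identity $b=2\omega\Delta/|z|^2$,

$$
\frac{\Theta(m)}{\Gamma(m)}=\frac{2\omega\Delta m}{|z|^2+\Delta^2m^2}<1,\qquad F(m)=-m\,\Gamma(m)\Big[1-\frac b{1+\Delta^2m^2/|z|^2}\Big].
$$

The bracket is strictly increasing for $m>0$, and $c/m^2\le\Gamma(m)\le C/m^2$ on $(0,1]$.

If $b<1$, it follows that $c/m\le-F(m)\le C/m$. Every solution then reaches zero in finite time.

If $b>1$, the function $F$ has exactly one positive zero,

$$
m_*=\frac{|z|}{\Delta}\sqrt{b-1}=\frac{2\omega}{|z|}\,\frac{\sqrt{b-1}}b ,
$$

which is Eq. (4). It satisfies $m_*\le\omega/|z|<1$, and the first inequality is an equality at $b=2$. We have $F>0$ on $(0,m_*)$, $F<0$ on $(m_*,1]$, and $F'(m_*)<0$. Every solution with $m_0\in(0,1]$ therefore converges monotonically to $m_*$.
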